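# R-linear convergence and error tolerance of the unsafeguarded spectral gradient method at singular solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Barzilai–Borwein method, without line search, shift or projection, near a stationary point of a $C^2$ function. We assume a local error bound and a nonzero positive semidefinite Hessian, which may be singular. Let $p$ be the number of distinct positive eigenvalues of this Hessian, and $\kappa=L/\mu$ the ratio of the largest to the smallest of them. From all nearby starting points, both spectral steplengths converge R-linearly with factor $1-1/(32\kappa)$, and the gradient estimate is independent of the dimension.

We also determine the worst-case order of the relative gradient error that the method tolerates. Suppose the error enters only the search direction. Then the short steplength tolerates a level independent of $\kappa$, and the best such level is $e^{-\Theta(p)}$. For fixed $p\ge2$, the long steplength tolerates exactly the order $\kappa^{-1/2}$. If the error also enters the secant vector, and the first steplength is at least $1/(2L)$, both tolerate exactly the order $1/\kappa$, uniformly in the dimension.

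*Keywords:* Spectral gradient method, singular solution, local error bound, relative error, R-linear convergence.

*2020 MSC:* 65K05, 90C30.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

with $f$ continuously differentiable. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The spectral gradient method of Barzilai and Borwein [1] is the iteration $x_{k+1}=x_k-\theta_kg_k$, where $\theta_{k+1}$ solves the secant equation $\theta y_k=s_k$ in a least-squares sense. There are two such solutions, the *short* and the *long* steplength:

$$\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}\qquad\text{and}\qquad\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}.$$

For strictly convex quadratics, Raydan [10] proved convergence and Dai and Liao [5] proved an R-linear rate. Li and Sun [7] obtained the factor $1-1/\kappa$. Local R-linear convergence for nonquadratic functions was established in [8, 4]. Recently, Yang and Yuan found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$, including a local nonlinear version [12]. They also gave Lyapunov functions and a new convergence proof for the quadratic dynamics [13, 14]. All these nonlinear results require a positive definite Hessian at the solution. For inexact gradients, Hu and Dai [6] proved R-linear convergence on positive definite linear systems when the relative error is small enough, but their analysis gives no useful estimate of the admissible error.

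Yu and Gan [15] asked for a theory that allows both nonisolated solutions and perturbed directions. For convex functions with Lipschitz gradient they obtained an R-linear rate under a local error bound. Their method adds a line search, a hyperplane projection and a shift $r$ in the secant equation. Their rate analysis requires $r\ge(L+\sigma)(1+\eta)$, where $L$ is the Lipschitz constant, $\sigma$ the line search parameter and $\eta$ the relative error. Such a shift keeps every steplength below $1/L$, so it excludes the long steps that characterize the spectral method. They left the weakening of this condition as a question.

We analyze the spectral iteration with all three safeguards removed. Assume that $f$ is $C^2$ near a stationary point, that the Hessian there is nonzero and positive semidefinite, and that a local error bound holds. We prove the following.

- From every nearby starting point, the iterates converge R-linearly to a stationary point. Any shift $r\ge0$ is allowed. For convex quadratics with a minimizer, the convergence is global.
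- For the unshifted method with first steplength at most $1/\mu$, the gradient is reduced by a factor $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ iterations, with an absolute constant.
- If the relative errors tend to zero, the sharp asymptotic factor of [12] remains valid for the unshifted method, with $\kappa$ computed from the positive eigenvalues at the limit.
- The admissible relative error $\eta$ is as in Table 1.

Table 1: Admissible relative error.

| Error enters | Steplength | Converges if $\eta$ is at most | Can fail for $\eta$ equal to |
|---|---|---|---|
| direction only | short | $\frac1{300}\max\{50^{1-p},\kappa^{-1/2}\}$ | $2^{2-h}$, if $p=16h+1$, $h\ge3$, $\kappa$ large |
| direction only | long | $\frac1{300}\kappa^{-1/2}\max\{50^{1-p},\kappa^{-1/2}\}$ | $a\kappa^{-1/2}$, if $a>1$, $p=2$, $\kappa$ large |
| direction and secant, $\theta_0\ge\frac1{2L}$ | either | $1/(1000\kappa)$ | $1/(\kappa-1)$, if $p=2$, $\kappa>2$ |

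On unperturbed quadratics the two steplengths are equivalent up to a change of variables (see [14]). The table shows that perturbations separate them. Compared with [15], we need more smoothness, smaller errors and, for general $f$, a nearby starting point. Our examples show that restrictions of these kinds cannot be avoided once the safeguards are removed.

Section 2 states the algorithm and proves the main estimate, together with global convergence for nearly quadratic functions. Section 3 treats the local rate under the error bound. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Algorithm and global convergence

**Algorithm 2.1.**

Step 0: Choose $x_0\in\mathbb R^n$, $\theta_0>0$, $\eta\in[0,1)$, $\underline\theta\in(0,\infty]$ and $\chi\in\{0,1\}$. Set $k=0$. At each iterate, $\tilde g_k$ denotes an arbitrary vector with

$$\|\tilde g_k-g_k\|\le\eta\|g_k\|. \tag{2.1}$$

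Step 1: If $g_k=0$, stop.

Step 2: Set $s_k=-\theta_k\tilde g_k$ and $x_{k+1}=x_k+s_k$.

Step 3: Set $\tilde y_k=g_{k+1}-g_k$ (*exact secant*) or $\tilde y_k=\tilde g_{k+1}-\tilde g_k$ (*inexact secant*). The same option is used for all $k$.

Step 4: Compute

$$\theta_{k+1}^{(0)}=\frac{\langle s_k,\tilde y_k\rangle}{\|\tilde y_k\|^2},\qquad\theta_{k+1}^{(1)}=\frac{\|s_k\|^2}{\langle s_k,\tilde y_k\rangle},$$

and choose any $\theta_{k+1}$ with $\min\{\underline\theta,\theta_{k+1}^{(0)}\}\le\theta_{k+1}\le\theta_{k+1}^{(\chi)}$. Increase $k$ by one and return to Step 1.

We compare $f$ with a quadratic whose Hessian is a symmetric positive semidefinite matrix $A\ne0$. Let $\mu=\lambda_1<\dots<\lambda_p=L$ be the distinct positive eigenvalues of $A$, and put $\kappa=L/\mu$. Let $P$ be the orthogonal projector onto the range of $A$, and $B$ the restriction of $A$ to that range. Define

$$\epsilon=\frac1{100}\max\{\kappa^{-1/2},50^{1-p}\},\qquad\bar\eta=\frac{\epsilon}{3}\,\kappa^{-\chi/2},$$

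$$\theta_*=\min\Big\{\underline\theta,\frac1{2L}\Big\},\qquad q=1-\frac{\theta_*\mu}{16}.$$

*Remark 2.2.* With $\underline\theta=\infty$ we have $q=1-1/(32\kappa)$. In that case $\chi=0$ gives the short steplength, and $\chi=1$ allows the long one or any value between the two. The exact secant is the error model of [15]. The shifted steplength $1/(1/\theta^{(1)}_{k+1}+r)$ used there is covered by $\chi=1$ and $\underline\theta=1/(2L+r)$, for every $r\ge0$; this follows from (2.11) below.

**Assumption**

(A1) One of the following holds.

- (a) The secant is exact and $\eta\le\bar\eta$.
- (b) The secant is inexact, $\eta\le1/(1000\kappa)$ and $\min\{\theta_0,\underline\theta\}\ge1/(2L)$.

In both cases $\eta\le\bar\eta\le1/300$.

The main work is the following lemma on a perturbed short-step recursion. It uses two Lyapunov functions. The first has the form "distance plus previous step" familiar from [9]. The second quantifies the induction over eigenvalues in [10, 5, 3].

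**Lemma 2.3.** *Let $u_0,\dots,u_K$ lie in the range of $A$, and let $\theta_0,\dots,\theta_{K-1}>0$. Put $t_k=u_{k+1}-u_k$ and $v_k=\theta_kBu_k$. Suppose that*

$$\|t_k+v_k\|\le\epsilon\|v_k\|\qquad(0\le k<K), \tag{2.2}$$

$$\theta_k\ge\theta_*,\qquad\theta_k\|Bt_{k-1}\|^2\le1.1\,\langle t_{k-1},Bt_{k-1}\rangle\qquad(1\le k<K). \tag{2.3}$$

*Then $\|u_k\|\le7\sqrt\kappa\,(1+\theta_0L)\,q^k\|u_0\|$ for $0\le k\le K$.*

*Proof.* Fix $1\le k<K$, and write $u=u_k$, $v=v_k$, $t=t_{k-1}$, $\theta=\theta_k$ and $\rho=\theta_k/\theta_{k-1}$. If $t=0$, then (2.2) forces $u_{k-1}$ and all later $u_j$ to vanish. So assume $t\ne0$.

By (2.3) and the Cauchy–Schwarz inequality, $\|\theta Bt\|\le1.1\|t\|$. Also $v=\rho v_{k-1}+\theta Bt$. With $w=\rho(t+v_{k-1})$, condition (2.2) gives $\|w\|\le\epsilon\|v-\theta Bt\|$. Hence

$$v=-\rho t+\theta Bt+w,\qquad\|w\|\le\epsilon(\|v\|+1.1\|t\|). \tag{2.4}$$

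*Case 1: $\epsilon=\kappa^{-1/2}/100$.* Put $Q=\langle u,v\rangle$ and $\gamma=\langle t,\theta Bt\rangle/\|t\|^2\in(0,1.1]$. We estimate the components of $v$ parallel and orthogonal to $t$.

The Cauchy–Schwarz inequality for the form $\theta B$ gives

$$\langle v,t\rangle^2=\langle u,\theta Bt\rangle^2\le Q\gamma\|t\|^2\le1.1\,Q\|t\|^2.$$

By (2.3), the component of $\theta Bt$ orthogonal to $t$ has squared norm at most $(1.1\gamma-\gamma^2)\|t\|^2\le0.55^2\|t\|^2$. The term $\rho t$ in (2.4) has no orthogonal component. Therefore

$$\|v\|^2\le1.1Q+(0.561\|t\|+0.01\|v\|)^2\le1.1Q+0.321\|t\|^2+0.006\|v\|^2.$$

Since $\|t_k\|\le1.01\|v\|$, we obtain

$$\|t_k\|^2\le1.13\,Q+0.33\|t\|^2. \tag{2.5}$$

Next, $\|u\|^2\le\langle u,Bu\rangle/\mu$ and $\|Bu\|^2\le L\langle u,Bu\rangle$, so $\|u\|\|v\|\le\sqrt\kappa\,Q$. By (2.2),

$$\|u_{k+1}\|^2\le\|u\|^2-2Q+2\epsilon\|u\|\|v\|+\|t_k\|^2\le\|u\|^2-1.98Q+\|t_k\|^2.$$

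Set $V_k=\|u_k\|^2+0.55\|t_{k-1}\|^2$. Using (2.5), $Q\ge\theta_*\mu\|u\|^2$ and $\theta_*\mu\le1/2$, we get

$$V_{k+1}\le V_k-0.22Q-0.038\|t\|^2\le(1-\theta_*\mu/8)V_k\le q^2V_k.$$

Thus $\|u_k\|\le q^{k-1}(\|u_1\|+\|t_0\|)$ for $1\le k\le K$.

*Case 2: $\epsilon=50^{1-p}/100$, so that $50^{p-1}\le\sqrt\kappa$.* A superscript $i$ will denote the norm of the component in the eigenspace of $\lambda_i$. Put

$$z_i=\theta\lambda_i,\qquad\sigma_i=v^i+t^i,\qquad\sigma=\sum_i\sigma_i.$$

Note that $v^i=z_iu^i$. Let $J=\{j:z_j\le1.1\}$, and let $t_J,v_J$ be the projections onto the corresponding eigenspaces.

Consider an index $i$ with $z_i>3/2$. Condition (2.3) reads $\sum_jz_j(z_j-1.1)(t^j)^2\le0$. We have $z_j(1.1-z_j)\le0.55^2$ for $j\in J$, and $z_i(z_i-1.1)\ge\frac4{15}z_i^2$. It follows that

$$z_it^i\le1.07\|t_J\|,\qquad t^i\le0.72\|t_J\|.$$

Projecting (2.4) gives

$$v^i\le\rho t^i+z_it^i+\|w\|,\qquad\rho\|t_J\|\le\|v_J\|+1.1\|t_J\|+\|w\|.$$

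Every index in $J$ is smaller than $i$. Combining these four inequalities,

$$v^i\le0.72\|v_J\|+1.87\|t_J\|+1.72\|w\|\le2\sum_{j<i}\sigma_j+2\epsilon\sigma\qquad\text{if }z_i>3/2. \tag{2.6}$$

Now let $i$ be arbitrary. By (2.2),

$$u_{k+1}^i\le|1-z_i|u^i+\epsilon\sigma,\qquad t_k^i\le v^i+\epsilon\sigma.$$

If $z_i\le3/2$, then $|1-z_i|u^i\le u^i-v^i/3$. Otherwise $|1-z_i|u^i\le u^i-v^i/3+4v^i/3$, and we bound the last term by (2.6). In both cases

$$u_{k+1}^i+\tfrac16t_k^i\le u^i+\tfrac16t^i-\tfrac16\sigma_i+\tfrac83\sum_{j<i}\sigma_j+\tfrac{23}6\epsilon\sigma. \tag{2.7}$$

Define

$$\Phi_k=\sum_i50^{1-i}\big(u_k^i+\tfrac16t_{k-1}^i\big),\qquad\Sigma=\sum_i50^{1-i}\sigma_i.$$

Then $\epsilon\sigma\le\Sigma/100$ and $\Sigma\ge\theta_*\mu\Phi_k$. Multiply (2.7) by $50^{1-i}$ and sum over $i$:

$$\Phi_{k+1}\le\Phi_k-\Big(\frac16-\frac83\cdot\frac1{49}-\frac{23}6\cdot\frac{50}{49}\cdot\frac1{100}\Big)\Sigma\le\Phi_k-\frac\Sigma{14}\le q\Phi_k.$$

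Moreover $\|u_k\|\le50^{p-1}\Phi_k\le\sqrt\kappa\,\Phi_k$ and $\Phi_1\le2(\|u_1\|+\|t_0\|)$.

In both cases, therefore, $\|u_k\|\le2\sqrt\kappa\,q^{k-1}(\|u_1\|+\|t_0\|)$ for $1\le k\le K$. Finally, (2.2) gives $\|u_1\|+\|t_0\|\le3(1+\theta_0L)\|u_0\|$, and $q\ge31/32$. □

We say that $f$ is *$\zeta$-close to $A$ on a set $\Omega$* if, for all $x,x'\in\Omega$,

$$\|\nabla f(x)-\nabla f(x')-A(x-x')\|\le\zeta\mu\|x-x'\|,\qquad\|(I-P)\nabla f(x)\|\le\zeta\|\nabla f(x)\|. \tag{2.8}$$

The next lemma reduces both steplengths and both secants to Lemma 2.3. It works with transformed gradients, so the iterates need not approach a prescribed solution.

**Lemma 2.4.** *Suppose that (A1) holds and that $f$ is $\bar\eta$-close to $A$ on $\Omega$. If the iterates $x_0,\dots,x_K$ lie in $\Omega$, then $\theta_1,\dots,\theta_K$ are well defined and belong to $[\theta_*,2/\mu]$, and*

$$\|g_k\|\le8\kappa^2(1+\theta_0L)\,q^k\|g_0\|\qquad(0\le k\le K). \tag{2.9}$$

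*Proof.* We argue by induction on $k<K$, and omit the index $k$ from $g,\tilde g,s,y,\tilde y$. By (2.1) and (2.8),

$$\|(I-P)s\|\le(\bar\eta+\eta)\theta_k\|g\|\le\tfrac2{299}\|s\|.$$

Hence $\|Pg\|\ge0.999\|g\|$, and

$$\langle s,As\rangle\ge0.999\mu\|s\|^2,\qquad\|As\|\ge0.999\mu\|s\|. \tag{2.10}$$

Put $d=y-As$, so that $\|d\|\le\bar\eta\mu\|s\|$. In case (b) of (A1) we have $\theta_k\ge1/(2L)$, by assumption for $k=0$ and by induction otherwise. Then

$$\|\tilde y-y\|\le\eta(2\|g\|+\|y\|)\le6\eta L\|s\|\le0.006\mu\|s\|.$$

So in both cases $\|\tilde y-As\|\le\mu\|s\|/100$.

Define $\hat s=B^{-1}Py=Ps+B^{-1}Pd$. Then $B\hat s=As+Pd$, and

$$\langle\hat s,B\hat s\rangle=\langle s,As\rangle+2\langle Ps,d\rangle+\langle B^{-1}Pd,Pd\rangle.$$

By (2.10), each of the five ratios

$$\frac{\langle s,\tilde y\rangle}{\langle s,As\rangle},\quad\frac{\langle\hat s,B\hat s\rangle}{\langle s,As\rangle},\quad\frac{\|\tilde y\|}{\|As\|},\quad\frac{\|B\hat s\|}{\|As\|},\quad\frac{\|\hat s\|}{\|s\|}$$

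lies in $[0.989,1.011]$. Since $\|As\|^2\le L\langle s,As\rangle$, it follows that

$$\frac1{2L}\le\theta^{(0)}_{k+1}\le\theta^{(1)}_{k+1}\le\frac2\mu. \tag{2.11}$$

This proves the assertion on $\theta_{k+1}$. Since $(1.011/0.989)^3<1.1$, it also follows that

$$\theta^{(0)}_{k+1}\|B\hat s\|^2\le1.1\langle\hat s,B\hat s\rangle,\qquad\theta^{(1)}_{k+1}\langle\hat s,B\hat s\rangle\le1.1\|\hat s\|^2. \tag{2.12}$$

Now set $u_k=B^{-1-\chi/2}Pg_k$. In the notation of Lemma 2.3,

$$t_k=B^{-\chi/2}\hat s,\qquad v_k=\theta_kB^{-\chi/2}Pg.$$

For $\chi=0$ the first inequality in (2.12) gives (2.3) at index $k+1$. For $\chi=1$ the second one does. Furthermore,

$$\|t_k+v_k\|=\big\|B^{-\chi/2}\big(\theta_kP(g-\tilde g)+B^{-1}Pd\big)\big\|\le2.01\,\bar\eta\,\mu^{-\chi/2}\theta_k\|g\|,$$

while $\|v_k\|\ge0.999L^{-\chi/2}\theta_k\|g\|$. Thus (2.2) holds, and Lemma 2.3 applies. The inequalities $0.999\|g_k\|\le L^{1+\chi/2}\|u_k\|$ and $\|u_0\|\le\mu^{-1-\chi/2}\|g_0\|$ turn its conclusion into (2.9). □

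Under the hypotheses of Lemma 2.4, $\|s_j\|\le2\max\{\theta_0,2/\mu\}\|g_j\|$ for $j\le K$. Hence

$$\sum_{j=k}^{K}\|s_j\|\le C_0q^k\|g_0\|,\qquad C_0=\frac{16\kappa^2(1+\theta_0L)\max\{\theta_0,2/\mu\}}{1-q}. \tag{2.13}$$

**Theorem 2.5.** *Suppose that (A1) holds and that $f$ is $\bar\eta$-close to $A$ on $\mathbb R^n$. The latter is true, in particular, for every convex quadratic with Hessian $A$ that has a minimizer. Then Algorithm 2.1 is well defined from every $x_0$. It stops at, or converges to, a stationary point $\bar x$. The bound (2.9) holds at every iterate, and $\|x_k-\bar x\|\le C_0q^k\|g_0\|$.*

*Proof.* A convex quadratic with a minimizer satisfies (2.8) with $\zeta=0$. The remaining assertions follow from Lemma 2.4 and (2.13) with $\Omega=\mathbb R^n$. □

## 3. Convergence rate

Let $S$ be the set of stationary points of $f$; for convex $f$ it is the solution set of (1.1). Let $N(x,\delta)$ be the closed ball with center $x$ and radius $\delta$. Fix $x^*\in S$.

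**Assumptions**

(A2) $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ is positive semidefinite and nonzero.

(A3) There is $c_1>0$ such that $c_1\operatorname{dist}(x,S)\le\|\nabla f(x)\|$ for all $x$ near $x^*$.

From now on, the constants of Section 2 refer to this matrix $A$. Convexity is not assumed. At a local minimizer of a $C^2$ function, (A3) follows from the Polyak–Łojasiewicz inequality or from quadratic growth; see [11].

**Lemma 3.1.** *Under (A2) and (A3), for every $\zeta>0$ there is $\delta>0$ such that $f$ is $\zeta$-close to $A$ on $N(x^*,\delta)$.*

*Proof.* Choose $\delta$ so that the error bound and the inequality $\|\nabla^2f-A\|\le\zeta\min\{\mu,c_1\}$ hold on $N(x^*,2\delta)$. The first part of (2.8) follows by integration.

Let $x\in N(x^*,\delta)$, and let $x'$ be a nearest point to $x$ in $S$. Then $x'\in N(x^*,2\delta)$. Since $(I-P)A=0$ and $\nabla f(x')=0$,

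$$\|(I-P)\nabla f(x)\|\le\|\nabla f(x)-\nabla f(x')-A(x-x')\|\le\zeta c_1\operatorname{dist}(x,S)\le\zeta\|\nabla f(x)\|.\qquad\square$$

**Theorem 3.2.** *Suppose that (A1)–(A3) hold. There are $\delta_0,C>0$ such that the following is true for every $x_0\in N(x^*,\delta_0)$ and every admissible choice of errors and steplengths. Algorithm 2.1 is well defined, and it stops at, or converges to, a point $\bar x\in S$. At every iterate,*

$$\|g_k\|\le8\kappa^2(1+\theta_0L)\,q^k\|g_0\|,\qquad\|x_k-\bar x\|\le Cq^k\operatorname{dist}(x_0,S).$$

*Moreover, (A2) and (A3) also hold with $\bar x$ in place of $x^*$.*

*Proof.* Take $\delta$ from the proof of Lemma 3.1 with $\zeta=\bar\eta$, and put $\Omega=N(x^*,\delta)$. On $\Omega$ we have $\|\nabla f(x)\|\le2L\operatorname{dist}(x,S)$. Choose $\delta_0$ with $(1+2LC_0)\delta_0\le\delta/2$.

If $x_0,\dots,x_K\in\Omega$, then (2.13) gives $\|x_{K+1}-x^*\|\le\delta_0+C_0\|g_0\|\le\delta/2$. By induction, all iterates lie in $N(x^*,\delta/2)$. Convergence and both estimates now follow from (2.9) and (2.13), with $C=2LC_0$.

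The point $\bar x$ is interior to $\Omega$, so (A3) holds there and $f$ is $C^2$ near it. Put $\bar A=\nabla^2f(\bar x)$. Differentiating the second part of (2.8) at $\bar x$ gives $\|(I-P)\bar Ah\|\le\bar\eta\|\bar Ah\|$ for all $h$. Thus $P$ is injective on the range of $\bar A$, and $\operatorname{rank}\bar A\le\operatorname{rank}A$. On the other hand, $\|\bar A-A\|<\mu$, so $\bar A$ has at least $\operatorname{rank}A$ positive eigenvalues. Hence $\bar A$ is positive semidefinite and nonzero. □

*Remark 3.3.* Let $\underline\theta=\infty$ and $\theta_0\le1/\mu$. Then Theorems 2.5 and 3.2 give $\|g_k\|\le\varepsilon\|g_0\|$ as soon as $k\ge32\kappa\ln(16\kappa^3/\varepsilon)$.

When the relative errors vanish in the limit, the asymptotic factor can be found exactly. For exact gradients and a nonsingular Hessian, this factor is due to Yang and Yuan [12].

**Theorem 3.4.** *Consider an infinite run in Theorem 3.2 with $\underline\theta=\infty$ and $\|\tilde g_k-g_k\|=o(\|g_k\|)$. Let $\bar\kappa$ be the ratio of the largest to the smallest positive eigenvalue of $\bar A=\nabla^2f(\bar x)$. Then*

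$$\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\rho_*:=\frac{\bar\kappa-1}{\bar\kappa+1}.$$

*Proof.* The steplengths lie in $[1/(2L),2/\mu]$ for $k\ge1$. It therefore suffices to show that $\|g_k\|\rho^{-k}$ is bounded for each $\rho\in(\rho_*,1)$.

Apply Lemma 3.1 at $\bar x$, with $\zeta$ arbitrarily small. The component of $g_k$ in the kernel of $\bar A$ is $o(\|g_k\|)$, and

$$s_k=-\theta_kg_k+o(\|g_k\|),\qquad\tilde y_k=\bar As_k+o(\|s_k\|),\qquad g_{k+1}=(I-\theta_k\bar A)g_k+o(\|g_k\|).$$

Suppose that $\|g_k\|\rho^{-k}$ is unbounded. Choose indices $k_j\to\infty$ at which it attains its running maximum. After passing to a diagonal subsequence, for every integer $m\le0$ we have

$$g_{k_j+m}/\|g_{k_j}\|\to G_m,\qquad\theta_{k_j+m}\to\vartheta_m.$$

The vectors $G_m$ lie in the range of $\bar A$ and satisfy

$$\|G_0\|=1,\qquad\|G_m\|\le\rho^m,\qquad G_{m+1}=(I-\vartheta_m\bar A)G_m\quad(m<0).$$

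In particular, no $G_m$ vanishes. Step 4 gives, for $m<0$,

$$\frac{\langle G_m,\bar AG_m\rangle}{\|\bar AG_m\|^2}\le\vartheta_{m+1}\le\frac{\|G_m\|^2}{\langle G_m,\bar AG_m\rangle}.$$

Consider the set of eigenvalues at which $G_m$ has a nonzero component. It can only grow as $m$ decreases, so it is constant for $m\le m_0$, for some $m_0\le0$. Let $a$ and $b$ be its smallest and largest elements. Then $1/b\le\vartheta_m\le1/a$ for $m\le m_0$.

Let $\bar\vartheta$ be the mean of $\vartheta_{m_0-l},\dots,\vartheta_{m_0-1}$. By the arithmetic–geometric mean inequality, the components of $G_{m_0}$ at $a$ and at $b$ have norms at most

$$(1-a\bar\vartheta)^l\rho^{m_0-l}\qquad\text{and}\qquad(b\bar\vartheta-1)^l\rho^{m_0-l},$$

respectively. But $\min\{1-a\bar\vartheta,\,b\bar\vartheta-1\}\le(b-a)/(b+a)\le\rho_*$. So the smaller of these two nonzero components has norm at most $\rho^{m_0}(\rho_*/\rho)^l$ for every $l\ge1$. Letting $l\to\infty$ gives a contradiction. □

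*Remark 3.5.* The factor is attained on quadratics with $\kappa>1$. Take exact gradients and $\theta_0=2/(\mu+L)$, and let $g_0$ have components only at $\mu$ and $L$. Choose their norms in the ratio $1:1$ for the long steplength, or $\sqrt L:\sqrt\mu$ for the short one. Then $\theta_k=\theta_0$ for all $k$, and the gradient norm contracts by exactly $(\kappa-1)/(\kappa+1)$ at each step. In particular, the order $1/\kappa$ of $1-q$ cannot be improved.

## 4. Counterexamples

This section proves the last column of Table 1. The objectives in Propositions 4.1–4.3 are convex quadratics, so they satisfy (A2) and (A3). Adding coordinates on which $f$ does not depend makes the solution set nonisolated. Adding further eigenvalues, whose coordinates remain zero, increases $p$. By homogeneity, each failure occurs from starting points arbitrarily close to $S$.

In Algorithm 2.1, a step $s$ is admissible exactly when

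$$\|s+\theta\nabla f(x)\|\le\eta\theta\|\nabla f(x)\|.$$

We call $\|s+\theta\nabla f(x)\|/(\theta\|\nabla f(x)\|)$ the relative error of the step.

**Proposition 4.1.** *Fix $a>1$, and let $f(\xi_1,\xi_2)=\frac12(\xi_1^2+\kappa\xi_2^2)$ and $\eta=a/\sqrt\kappa$. For all sufficiently large $\kappa$, the long-step method with exact secant has a run with $\|x_k\|\to\infty$.*

*Proof.* Fix $b\in(a^{-2},1)$, and start from $x_0=(1,0)$ and $\theta_0=1$. The steps

$$s_0=(-1,-\eta),\qquad s_1=\theta_1\kappa\eta\,(\eta,1)$$

both have relative error $\eta$. They give

$$x_1=(0,-\eta),\qquad\theta_1=\frac{1+\eta^2}{1+a^2},\qquad x_2=(\theta_1a^2,X),\qquad\theta_2=\frac{1+\eta^2}{\kappa+\eta^2},$$

where $X=\theta_1\kappa\eta-\eta$ is of order $\sqrt\kappa$.

Since $\kappa\theta_2=1+O(1/\kappa)$, the step $s_2=X(b\eta,-1)$ has relative error $b\eta+O(1/\kappa)$. It is admissible for large $\kappa$. It gives

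$$x_3=\big((1+b)\theta_1a^2-b\eta^2,\ 0\big),\qquad\theta_3=O(1/\kappa).$$

One unperturbed step now gives $x_4=(1-\theta_3)x_3=\xi x_0$ and $\theta_4=1=\theta_0$. As $\kappa\to\infty$,

$$\xi\to\frac{(1+b)a^2}{1+a^2}>1.$$

Repeating the four steps, scaled by powers of $\xi$, gives the required run. □

For the short steplength, Theorem 3.2 excludes such an example for fixed $p$ and small $\eta$. The next construction builds up exponentially many small steps, whose errors all point in the same direction.

**Proposition 4.2.** *Let $h\ge3$ be an integer and $\eta=2^{2-h}$. Let $f(x)=\frac12\langle x,Ax\rangle$ with $A=\operatorname{diag}(1,R,R^2,\dots,R^{16h})$. For all sufficiently large $R$, the short-step method with exact secant has a run with $\|x_k\|\to\infty$.*

*Proof.* Let $b_0,\dots,b_{16h}$ be the coordinate vectors. Level $0$ is the index $0$. For $1\le l\le h$, level $l$ consists of the indices $16l-15,\dots,16l$. For $l<h$, let $a_l$ be one quarter of the sum of the coordinate vectors of level $l+1$; it is a unit vector.

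We prescribe a finite sequence of steps, whose number does not depend on $R$. All limits are taken as $R\to\infty$. Between the operations below, each coordinate of $x$ either is exactly zero or has a finite positive limit. Let $j$ be the largest index with a nonzero coordinate, called the *top*, and let $X$ be that coordinate. Then

$$\nabla f(x)=R^j(Xb_j+o(1)).$$

Call the state *ready* if the current steplength satisfies $\theta R^j\to1$.

(i) Suppose $\theta R^j\to0$. Take $s=-\theta R^jXb_j$, which has relative error $o(1)$. The limit of $x$ is unchanged. The new steplength is exactly $R^{-j}$, so the state is ready.

(ii) Suppose the state is ready and $j$ is on level $l<h$. Take

$$s=-X(b_j+R^jA^{-1}a_l).$$

Since $\|R^jA^{-1}a_l\|\le1/R$, the relative error is $o(1)$. We have $y=-R^jX(b_j+a_l)$, so the new steplength is $\theta'=(\frac12+o(1))R^{-j}$. The new gradient is $R^j(-Xa_l+o(1))$. Next take $s'=\theta'R^jXa_l$, again with relative error $o(1)$.

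After these two steps, coordinate $j$ is zero, and each of the $16$ coordinates on level $l+1$ equals $X/8+o(1)$. The new top is $16(l+1)$. The steplength computed from $s'$ is $(1+o(1))R^{-16(l+1)}$, so the state is ready.

(iii) Suppose the state is ready and $j$ is on level $h$. Take $s=X(-b_j+\frac\eta2b_0)$. Its relative error tends to $\eta/2$. Coordinate $j$ becomes zero, and coordinate $0$ increases by $\eta X/2$. The new steplength is $(1+o(1))R^{-j}$ and the new top is smaller than $j$. So (i) applies next.

Start from $x=b_0$ and $\theta=1$, and apply (ii). Then apply these operations to the top coordinate until the top is again $0$. This is a depth-first traversal of a $16$-ary tree of depth $h$. Operation (iii) is performed $16^h$ times, each time with $X\to8^{-h}$. Coordinate $0$ therefore ends with limit $\frac\eta2\cdot16^h\cdot8^{-h}=2$.

A final application of (i) gives exactly $x=\xi b_0$ and $\theta=1$, with $\xi\to2$. For large $R$, all steps are admissible and $\xi>1$. The scaled repetition of this cycle diverges. □

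**Proposition 4.3.** *Let $f(\xi_1,\xi_2)=\frac12(\xi_1^2+\kappa\xi_2^2)$, with $\kappa>2$ and $\eta=1/(\kappa-1)$. Use the inexact secant, with $x_0=(1,0)$ and $\theta_0=1/\kappa$. For either steplength, the errors can make $\theta_1$ undefined. They can also make $\|x_2\|$ arbitrarily large.*

*Proof.* Take $\tilde g_0=g_0$, so that $x_1=g_1=(1-1/\kappa,0)$. For $\tau\in[0,1]$, the vector $\tilde g_1=(1-\tau/\kappa,0)$ satisfies (2.1), and $\tilde y_0=\tau s_0$. Both steplengths equal $1/\tau$ if $\tau>0$, and both are undefined if $\tau=0$. As $\tau\downarrow0$, we have $\|x_2\|\to\infty$. □

*Remark 4.4.* The $C^2$ assumption cannot be replaced by Lipschitz continuity of the gradient, even with exact gradients and strong convexity. To see this, we repeat the four-cycle of Burdakov, Dai and Huang [2] at all scales.

Put $b=2+\sqrt5$ and $c=(1+\sqrt5)/2$. Let $f'$ be the odd function on $\mathbb R$ that interpolates linearly between the values $f'(8^j)=8^j$ and $f'(b8^j)=c8^j$, $j\in\mathbb Z$. Its slopes take two positive values. So $f$ is strongly convex, has a Lipschitz gradient and satisfies (A3). We have $(b-1)/c=2$, $(b-1)/(c-1)=b+1$ and $(b+1)/(c+1)=2$. Hence the method with $x_0=-b8^j$ and $\theta_0=2$ cycles through

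$$-b8^j,\quad-8^j,\quad b8^j,\quad8^j.$$

Such cycles lie arbitrarily close to the minimizer. A single cycle, after smoothing $f$ away from its four points, also shows that Theorem 3.2 cannot be made global.

## 5. Conclusion

Near a stationary point of a $C^2$ function with nonzero positive semidefinite Hessian, a local error bound is enough for R-linear convergence of the unmodified spectral gradient method. The gradient estimate is explicit and free of the dimension. The sharp asymptotic factor depends only on the positive eigenvalues at the limit.

The tolerance for relative errors depends on where they enter. For errors in the direction only, and fixed $p\ge2$, it is of order $1$ for the short steplength and of order $\kappa^{-1/2}$ for the long one. For errors that also enter the secant vector, it is of order $1/\kappa$ for both, uniformly in the dimension.

One case is not settled here. For errors in the direction only and unrestricted $p$, we have proved that the orders $\kappa^{-1/2}$ (short) and $\kappa^{-1}$ (long) are sufficient. We do not know whether these two exponents are optimal.

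## References

[1] J. Barzilai, J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., **8** (1988), 141–148.

[2] O. Burdakov, Y.-H. Dai, N. Huang, *Stabilized Barzilai–Borwein method*, J. Comput. Math., **37** (2019), 916–936.

[3] Y.-H. Dai, *Alternate step gradient method*, Optimization, **52** (2003), 395–415.

[4] Y.-H. Dai, W. W. Hager, K. Schittkowski, H. Zhang, *The cyclic Barzilai–Borwein method for unconstrained optimization*, IMA J. Numer. Anal., **26** (2006), 604–627.

[5] Y.-H. Dai, L.-Z. Liao, *R-linear convergence of the Barzilai and Borwein gradient method*, IMA J. Numer. Anal., **22** (2002), 1–10.

[6] Y.-Q. Hu, Y.-H. Dai, *Inexact Barzilai–Borwein method for saddle point problems*, Numer. Linear Algebra Appl., **14** (2007), 299–317.

[7] D. Li, R. Sun, *On a faster R-linear convergence rate of the Barzilai–Borwein method*, arXiv:2101.00205 (2021).

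[8] W. B. Liu, Y.-H. Dai, *Minimization algorithms based on supervisor and searcher cooperation*, J. Optim. Theory Appl., **111** (2001), 359–379.

[9] Y. Malitsky, K. Mishchenko, *Adaptive gradient descent without descent*, Proceedings of the 37th International Conference on Machine Learning (2020).

[10] M. Raydan, *On the Barzilai and Borwein choice of steplength for the gradient method*, IMA J. Numer. Anal., **13** (1993), 321–326.

[11] Q. Rebjock, N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096 (2023).

[12] S. Yang, Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839 (2026).

[13] S. Yang, Y.-X. Yuan, *Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics*, arXiv:2609.12084 (2026).

[14] S. Yang, Y.-X. Yuan, *R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics*, arXiv:2609.12100 (2026).

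[15] Z. Yu, X. Gan, *Global and local R-linear convergence of a spectral projected gradient method for convex optimization with singular solution*, J. Nonlinear Sci. Appl., **9** (2016).
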